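\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\title{The Size of DAG Decompositions of Control Flow Graphs and Other Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Control-flow graphs of structured programs are known to have DAG decompositions of width three and linear size. We show that small DAG-width alone gives no such guarantee. For every $k\ge3$ there are reducible control-flow graphs of DAG-width $k$ whose decompositions of width $k$ have $\Omega(n^{k-1})$ nodes, while $O(n^k)$ nodes always suffice. For general digraphs, large size persists when the width is relaxed. For all constants $C$ and $E$ there are a $k$ and digraphs of DAG-width at most $k$ whose decompositions of width at most $Ck$ have $\Omega(n^E)$ nodes. Hence polynomial-size decompositions cannot approximate DAG-width within any constant factor; this was known for an additive error. Also, for every $w\ge5$ there are digraphs of DAG-width at most five whose decompositions of width at most $w$ have $\Omega(n^{1+2^{-w}})$ nodes.
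\end{abstract}

\section{Introduction}

Model checking for the $\mu$-calculus reduces to solving parity games, and these are tractable on digraphs of bounded \emph{DAG-width}~\cite{BDHKO}. The algorithm of Fearnley and Schewe~\cite{FS} takes a DAG decomposition of width $k$ with $M$ arcs, and solves a game with $n$ vertices and $d$ priorities in $O(n\cdot M\cdot k^{k+2}\cdot(d+1)^{3k+2})$ time. The factor $M$ has no counterpart for treewidth, where a decomposition of optimal width can always be chosen to have linear size. The general construction of DAG decompositions gives only $n^{k+O(1)}$.

Biedl, Fischmeister and Kumar~\cite{BFK} dealt with this factor for software model checking. They considered structured programs in which \texttt{break} and \texttt{continue} refer to the nearest enclosing loop, and constructed decompositions of their control-flow graphs with width $3$ and $M\in O(n)$. One would like to extend this result, first to programs with labelled jumps and then to all digraphs of small DAG-width. Since the width is small, one might be willing to pay for a small decomposition with a somewhat larger width.

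The closest lower bounds are due to Amiri, Kreutzer and Rabinovich~\cite{AKR}. They constructed digraphs whose decompositions of optimal width $k$ have superpolynomial size, and showed that an additive constant in the width does not help. In fact their bound survives up to about $k/\log k$ additional cops, and beyond that point their graphs have small decompositions. Each level of their construction uses up at least three cops, so there are at most about $k/3$ levels, each contributing a factor of at most $n$ to their count.

\paragraph{Contribution}
We prove three unconditional lower bounds, which allow more and more width. The second is our main result.
\begin{itemize}
\item \emph{Optimal width} (Theorem~\ref{thm:exact}). For every fixed $k\ge3$ there are reducible control-flow graphs of DAG-width $k$, with $O(n)$ edges, that need $\Omega(n^{k-1})$ nodes at width $k$. This is within a factor $n$ of the upper bound for all digraphs. So with labelled jumps the bound of~\cite{BFK} already fails at width $3$. At width $2$, linear size is always possible.
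\item \emph{A constant factor} (Theorem~\ref{thm:factor}). For all $C$ and $E$ there is a $k$ such that digraphs of DAG-width at most $k$ can need $\Omega(n^E)$ nodes at width $Ck$. More generally, no width bound in $o(k\sqrt{\log k})$ guarantees size $f(k)\cdot n^{O(1)}$, for any function $f$.
\item \emph{Any bounded width} (Theorem~\ref{thm:any}). For every fixed $w\ge5$ there are digraphs of DAG-width at most $5$, with $O(n)$ edges, that need $\Omega(n^{1+2^{-w}})$ nodes at width $w$. So no function of the DAG-width is enough width to guarantee linear size.
\end{itemize}
The same bounds hold for the number $M$ of arcs.

We take from~\cite{AKR} the idea of forcing a cop onto one of many interchangeable vertices, where it must stay and so records a choice of the robber. The new difficulty is to keep many spare cops from avoiding such records. For this we use a small digraph with large in-degrees, a variant of the trees with which Berwanger et al.~\cite{BDHKO} showed that reversing edges can change the DAG-width. Lee and Park~\cite{LP} recently separated Kelly-width from DAG-width by nesting subgraphs that each have a private exit vertex. Our last two constructions share that feature.

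\paragraph{Outline}
Section~\ref{sec:prelims} sets up the tools for lower and upper bounds. Sections~\ref{sec:exact}, \ref{sec:factor} and~\ref{sec:any} prove the three results and can be read independently. Section~\ref{sec:conclusion} lists what remains.

\section{Preliminaries}
\label{sec:prelims}

Let $G=(V,E(G))$ be a digraph with $n$ vertices and $m$ edges. For $U\subseteq V$, the \emph{boundary} $\partial U$ consists of the vertices outside $U$ that have an in-neighbour in $U$. A set $U'\subseteq U$ is \emph{closed in} $U$ if no edge leads from $U'$ to $U\setminus U'$. We write $U[u]$ for the set of vertices reachable from $u$ inside $G[U]$. A set $R$ with $R=R[u]$ is a \emph{region} with \emph{root} $u$. It is then exactly the set of vertices reachable from $u$ in $G-\partial R$. The notation $U\to U'$ means that there is an edge from every vertex of $U$ to every other vertex of $U'$. Logarithms are to base $2$.

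\subsection{Control-Flow Graphs}

A control-flow graph is \emph{reducible} if its edges can be divided into \emph{forward} edges, which form an acyclic graph in which every vertex is reachable from \texttt{start}, and \emph{backward} edges, whose heads dominate their tails~\cite{HU}. It suffices to check dominance in the forward graph, since then no simple path from \texttt{start} uses a backward edge. Every reducible graph can be written as a goto-free program with branches, loops, and labelled \texttt{break} and \texttt{continue}, without duplicating code~\cite{PKT,Ramsey}. We allow multiway branches.

\subsection{DAG Decompositions}

\begin{definition}[\cite{BDHKO}]
A \emph{DAG decomposition} of $G$ is a DAG $D$ with a \emph{bag} $X_d\subseteq V$ for each node $d$, subject to the conditions below. Here $d\preceq d'$ means that $d'$ is reachable from $d$, and $X_{\succeq d}=\bigcup_{d\preceq d'}X_{d'}$.
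\begin{enumerate}
\item[(D1)] Every vertex is in some bag.
\item[(D2)] If $d\preceq d'\preceq d''$, then $X_d\cap X_{d''}\subseteq X_{d'}$.
\item[(D3)] For every arc $(d,d')$ we have $\partial(X_{\succeq d'}\setminus X_d)\subseteq X_d\cap X_{d'}$. For every source $d$ we have $\partial X_{\succeq d}=\emptyset$.
\end{enumerate}
The \emph{width} is the largest size of a bag. The \emph{DAG-width} of $G$ is the least width of a decomposition.
\end{definition}

Each of our examples has a vertex from which all others are reachable. Then some source $d$ has $X_{\succeq d}=V$, and the nodes reachable from $d$ form a decomposition on their own. So a lower bound of $N$ on the number of nodes gives $M\ge N-1$.

\subsection{Playing Against a Decomposition}

We use the usual translation of a decomposition into a cop strategy, with one cop placed in each round. Fix a decomposition of width at most $w$. A \emph{position} is a pair $(d,R)$ of a node and a region with $R\subseteq X_{\succeq d}$ and $\partial R\subseteq X_d$.

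\begin{lemma}
\label{lem:move}
For every position $(d,R)$ there is a position $(d',R)$ with $d\preceq d'$ and $X_{d'}\cap R\neq\emptyset$.
\end{lemma}
\begin{proof}
Choose $d'\succeq d$ maximal such that $(d',R)$ is a position, and suppose that $X_{d'}\cap R=\emptyset$. A root of $R$ then lies in $U=X_{\succeq d''}\setminus X_{d'}$ for some arc $(d',d'')$. Since $R$ avoids $X_{d'}\supseteq\partial U$, we have $R\subseteq U$. Since $\partial R\subseteq X_{d'}$ avoids $U$, we have $\partial R\subseteq\partial U\subseteq X_{d''}$. So $(d'',R)$ is a position, a contradiction. \qed
\end{proof}

For each position fix such a $d'$ and a vertex $v\in X_{d'}\cap R$. We say that the cops \emph{play} $v$ at the node $d'$. The robber then \emph{moves} to any $u\in R-v$, and the next position is $(d',(R-v)[u])$. She may start at any vertex $u$, with the region $V[u]$ and a source $d$ such that $u\in X_{\succeq d}$. She \emph{waits} at $u$ if she chooses $u$ for as long as possible. Regions only shrink, so the cops then eventually play $u$.

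\begin{observation}
\label{obs:play}
Suppose that the region is $R$ and the cops play $v$ at the node $d$.
\begin{enumerate}
\item[(a)] $\partial R\cup\{v\}\subseteq X_d$. In particular $|\partial R|\le w-1$.
\item[(b)] Let $x\in R$. Among disjoint regions rooted at out-neighbours of $x$, all but at most $w-1$ are contained in $R$.
\item[(c)] A vertex that was played earlier and is not in $X_d$ is not in $X_{\succeq d}$.
\end{enumerate}
\end{observation}
Here (b) holds because each region that is not contained in $R$ meets $\partial R$, and (c) follows from (D2). We use (a) and (b) throughout.

\subsection{Searchable Sets}

For upper bounds, we define the \emph{$k$-searchable} sets inductively. The empty set is $k$-searchable, and so is every set $U$ to which one of two rules applies.
\begin{itemize}
\item \emph{Remove.} There is a $v\in U$ such that $|\partial U|\le k-1$ and $U-v$ is $k$-searchable.
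\item \emph{Split.} $U$ is a union of $k$-searchable sets that are closed in $U$.
\end{itemize}
We drop $k$ when it is clear. A closed subset $U'$ of a searchable set $U$ is searchable: intersect the derivation with $U'$, which does not enlarge any boundary. A searchable region always allows a removal, because in any split the part containing the root is the whole region.

The next lemma is the construction of~\cite{BDHKO}, with a closer count.

\begin{lemma}
\label{lem:upper}
$G$ has DAG-width at most $k$ if and only if $V$ is $k$-searchable. In that case, for fixed $k$, it has a decomposition of width at most $k$ with $O(n^k)$ nodes and $O(n^{k-1}(n+m))$ arcs.
\end{lemma}
\begin{proof}
Given a decomposition of width at most $k$, the region of every position is searchable, by induction on its size. So $V=\bigcup_uV[u]$ is searchable.

Conversely, let $V$ be searchable. For each searchable region $R$ fix a root and a removable vertex $v$, and let $X_R=\partial R\cup\{v\}$. The children of $R$ are the regions $(R-v)[u]$, where $u\in R-v$ is the root or an out-neighbour of $v$. They are closed in $R-v$ and cover it. Let $D$ consist of the regions $V[u]$ and their descendants.

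By induction $X_{\succeq R}=R\cup\partial R$. This gives (D1). For an arc $(R,R')$ we get $X_{\succeq R'}\setminus X_R=R'$ and $\partial R'\subseteq X_R\cap X_{R'}$, which gives (D3). If $R\prec R'\preceq R''$, then a vertex of $X_R\cap X_{R''}$ lies in $R'\cup\partial R'$ but not in $R'$. It therefore lies in $X_{R'}$, which gives (D2).

A region is determined by its boundary and a root, so there are $O(n^k)$ nodes. The children that come from out-neighbours of $v$ depend only on the pair $(\partial R,v)$. Route the arcs to them through one extra node for each such pair, with bag $\partial R\cup\{v\}$. Every region now has at most two outgoing arcs, and the extra nodes have $O(n^{k-1}m)$ in total. \qed
\end{proof}

\section{Optimal Width on Control Flow Graphs}
\label{sec:exact}

We first dispose of width two.

\begin{lemma}
\label{lem:two}
A digraph of DAG-width at most $2$ has a decomposition of width at most $2$ with $n$ nodes and $O(n)$ arcs.
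\end{lemma}
\begin{proof}
Let $G$ be strongly connected, and let $U\neq\emptyset$ be $2$-searchable with $|\partial U|\le1$. Let $S$ be a source component of $G[U]$ and $s\in S$. Starting from $U[s]$, keep removing a vertex and passing to the region of $s$, until a vertex $v\in S$ is removed from a region $R\supseteq S$. For $u\in S-v$, the searchable region $(R-v)[u]$ has $v$ in its boundary, so its boundary is $\{v\}$. As $G$ is strongly connected, all its vertices reach $v$ inside $U$, and so they lie in $S$. Hence $U-v$ splits into the disjoint searchable sets $S-v$ and $U\setminus S$, each with at most one boundary vertex.

Starting from $U=V$, this yields a tree with $n$ nodes and bags $\partial U\cup\{v\}$. It is a decomposition by the argument of Lemma~\ref{lem:upper}. For a general $G$, take the trees of the strong components in topological order, and join the leaves of each to the root of the next. \qed
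\end{proof}

\subsection{The Graph}

Fix $k\ge3$ and let $t\ge1$. Put $q=k-3$, $s=t+k$ and $T=q+t+1$. The graph $G$ begins with a path $\texttt{start}\to y\to\texttt{stop}$. The vertex $y$ has $k$ further out-neighbours. Below each of these, which we call $x_{-1}$, there are $k$ copies of the following \emph{body}, entered by an edge $x_{-1}\to x_T$.
\begin{enumerate}
\item \emph{The line.} There are vertices $x_0,\dots,x_T$, with edges $x_a\to x_{a-1}$ for $0\le a\le T$ and $x_a\to x_{a+1}$ for $0\le a<T$.
\item \emph{The ports.} There are sets $B_1,\dots,B_{q+1}$ of $s$ ports each, and sets $Z_0,\dots,Z_q$ of $k$ vertices each. Let $B_0=\{y\}$. We add $Z_\ell\to B_0\cup\dots\cup B_\ell$ for $\ell\le q$, and $B_{\ell+1}\to Z_\ell$ for $\ell<q$. We also add $\{x_0,\dots,x_T\}\to Z_q$, and an edge from every port to $x_T$.
\item \emph{The chain.} Write $B_{q+1}=\{f_1,\dots,f_s\}$. For each $i$ there is a $2$-cycle on new vertices $g_i,g_i'$. We add $f_i\to g_i$, $\{g_i,g_i'\}\to x_T$, and $g_i\to f_{i+1}$ if $i<s$.
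\item \emph{The probes.} For $0\le\ell\le q$, let $x_\ell$ be the root of a complete $k$-ary out-tree $\Gamma_\ell$ of depth $q-\ell$. For each leaf $u$ and each $b\in B_{\ell+1}$ there is a \emph{probe}, which is a $2$-cycle on new vertices $p,p'$. We add $u\to p$ and $\{p,p'\}\to b$. The vertex $p$ has edges to all vertices of the tree path from $x_\ell$ to $u$. The vertex $p'$ has edges to all of these except $x_\ell$.
\end{enumerate}

The graph has $\Theta(t)$ vertices and edges. It is reducible. As backward edges take the edges into $y$ and $x_{-1}$ from a body, the edges into $x_T$ from its body, the edges $x_a\to x_{a+1}$, $p'\to p$ and $g_i'\to g_i$, and the edges from probes to tree paths. The other edges of a body follow this order: the line from $x_T$ down, the trees, the probes, the chain, and then $Z_q,B_q,Z_{q-1},\dots,B_1,Z_0$. In the resulting acyclic graph the head of each backward edge dominates its tail.

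\begin{lemma}
\label{lem:exactup}
$G$ has DAG-width at most $k$.
\end{lemma}
\begin{proof}
After removing \texttt{start}, $y$ and $x_{-1}$ and splitting, it remains to search one body. Let $U_\ell$ be the body without $\Gamma_0,\dots,\Gamma_{\ell-1}$ and their probes. We show by downward induction on $\ell\le q$ that $U_\ell\setminus S$ is searchable whenever $S\subseteq B_1\cup\dots\cup B_\ell$ and $|S|=\ell$. Its boundary lies in $S\cup\{y,x_{\ell-1}\}$.

Remove the vertices of $\Gamma_\ell$ from the top down, splitting by subtrees and keeping $U_{\ell+1}\setminus S$ in every part. We arrive at the sets $\{p,p'\}\cup(U_{\ell+1}\setminus S)$, one for each probe. The boundary lies in $S$, $y$ and one tree path, which makes $k-1$ vertices. Let $b$ be the port of the probe. Once $b$ is removed, the probe splits off with $q-\ell+2\le k-1$ boundary vertices. It is searched by removing $p$ and then $p'$.

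If $\ell<q$, the rest is $U_{\ell+1}\setminus(S\cup\{b\})$, and induction applies. If $\ell=q$ and $b=f_i$, we omit from this part the piece of the chain before $f_i$. The parts remain closed and still cover everything. After removing $f_i$, we remove $x_{q+1},\dots,x_T$ in turn, with boundaries of the form $S\cup\{y,x_a\}$. What is left splits into two sets. One is acyclic with boundary in $S\cup\{y,x_T\}$, and we remove it in topological order. The other is removed in the order $g_i,g_i',f_{i+1},\dots$, with at most two boundary vertices at any time. \qed
\end{proof}

\subsection{Counting the Nodes}

\begin{lemma}
\label{lem:exactlow}
Every decomposition of $G$ of width at most $k$ has at least $t^{k-1}$ nodes whose bags have exactly $k$ vertices.
\end{lemma}
\begin{proof}
No region in any play has $k$ boundary vertices. We use this to force the moves of the cops. The robber waits at $y$, and then at an out-neighbour $x_{-1}$ that is still in her region. When $x_{-1}$ is played, one of its bodies lies entirely in the region. She moves to $x_0$ in that body.

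Put $b_0=y$. \emph{Stage} $\ell\le q$ begins when she moves to $x_\ell$, with $x_{\ell-1}$ and a set $Y_\ell=\{b_0,\dots,b_\ell\}$, $b_j\in B_j$, already played. She waits at $x_\ell$, then at a child in $\Gamma_\ell$ that is still in her region, and so on. When the leaf $u$ is played, at least $t$ of its probes lie in the region together with their ports. She chooses any of these, say $\{p,p'\}$ with port $b$, and moves to $p$. Let $R$ be her new region, and let $Y$ consist of $Y_\ell$ and the tree path from $x_\ell$ to $u$. Note that $|Y|=k-1$.

We claim that $\partial R=Y$. The tree path is in $\partial R$ because of the edges from $p$, so it suffices to show that $R$ meets $Z_\ell$. For $\ell<q$ this follows from $b\to Z_\ell$. For $\ell=q$, consider the region in which $x_q$ was played. It met $Z_q$, so its boundary contained $Y_q\cup\{x_{q-1}\}$ and was therefore equal to this set. Hence it contained $x_T$ and $Z_q$, and these lie in $R$ as well.

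So $R$ contains $x_{\ell+1},\dots,x_T$, $Z_\ell$ and $Z_q$. Suppose that the cops now play $v\ne b$. In each case the robber obtains a region whose boundary contains $Y\cup\{v\}$.
\begin{itemize}
\item If $v=p$, she moves to $p'$. Through $b$ she reaches $x_T,\dots,x_{\ell+1}$ and $Z_q$.
\item If $\ell=q$ and $v=x_T$, she moves to $x_{q+1}$. She reaches $x_{T-1}$ and $Z_q$.
\item Otherwise she stays at $p$. She reaches $Z_\ell-v$ through $b$, followed by $x_T$ if $\ell=q$. The vertex $v$ is in the new boundary because $p$ is a root of $R$.
\end{itemize}
Thus the cops play $b$. If $\ell<q$, we put $b_{\ell+1}=b$, and the robber moves to $x_{\ell+1}$ for the next stage.

After stage $q$ we have $b=f_i$ for some $i$, and she moves to $g_i$ and waits. We claim that for $a=q,\dots,T-2$ in turn, the boundary is $Y_q\cup\{x_a\}$ and the cops play $x_{a+1}$. The first boundary is as claimed, since she reaches $x_T,\dots,x_{q+1}$ and $Z_q$. Suppose that the cops play $v\ne x_{a+1}$. If $v=g_i$, she moves to $g_i'$. If $v$ is on the line, she moves to $x_{a+1}$. Otherwise she stays. In all cases her new boundary contains $Y_q\cup\{x_a,v\}$, which has $k$ vertices. So $v=x_{a+1}$, and the next boundary is $Y_q\cup\{x_{a+1}\}$.

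Let $d$ be the node at which $x_{a+1}$ is played. Its bag is $Y_q\cup\{x_a,x_{a+1}\}$, which determines $b_1,\dots,b_q$ and $a$. The set $X_{\succeq d}$ contains the region, and hence $f_{i+1},\dots,f_s$. By Observation~\ref{obs:play}(c) it does not contain $f_i$. So $d$ also determines $i$. There are at least $t$ choices for each of $b_1,\dots,b_q,i,a$, which gives $t^{q+2}$ different nodes. \qed
\end{proof}

Together with Lemma~\ref{lem:upper}, we have shown:

\begin{theorem}
\label{thm:exact}
For every fixed $k\ge3$ there are arbitrarily large reducible control-flow graphs of DAG-width $k$, with $O(n)$ edges, whose decompositions of width $k$ all have $\Omega(n^{k-1})$ nodes. Every digraph of DAG-width $k$ with $O(n)$ edges has a decomposition of width $k$ with $O(n^k)$ nodes and arcs.
\end{theorem}

This argument needs the cops to have no spare capacity. In the next two sections they have a great deal of it.

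\section{Width Within a Constant Factor}
\label{sec:factor}

Fix integers $C,E\ge1$, and put
\[
h=2C,\quad L=hE,\quad a=h(h+3L),\quad r=2^a,\quad c=(h+3L)r,\quad k=2c.
\]
The width that we allow is $w=Ck$. The parameters are chosen so that
\[
w=hc=ar\qquad\text{and}\qquad k=c+hr+3Lr.
\]
The remaining parameter $t>w$ will tend to infinity.

\subsection{The Graph}

We begin with an auxiliary digraph $F$ on $I=\{0,\dots,r-1\}$. The \emph{dyadic intervals} are $I$ and the intervals obtained from it by repeated halving. Whenever a dyadic interval has halves $J'$ and $J''$, we add $\min J'\to J''$ and $\min J''\to J'$. Two properties are immediate.
\begin{enumerate}
\item[(F1)] Every vertex of $F$ has $a$ in-neighbours, one for each level of halving.
\item[(F2)] If $J$ is dyadic and $u\in J\setminus\{\min J\}$, then all out-neighbours of $u$ lie in $J$.
\end{enumerate}

Let $G_0$ be a single vertex. For $j\ge1$, the graph $G_j$ consists of an \emph{anchor} $A$ of $c$ vertices, and a \emph{stage} for each word $\sigma$ over $I$ of length less than $L$. Stage $\sigma$ consists of
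\begin{itemize}
\item $t$ copies $K_{\sigma,1},\dots,K_{\sigma,t}$ of $G_{j-1}$,
\item for each $u\in I$, a set $B_{\sigma u}=\{b_{\sigma u,1},\dots,b_{\sigma u,t}\}$ of \emph{ports}, and
\item for each $u\in I$, a \emph{hub} $H_{\sigma u}$ of $r$ vertices.
\end{itemize}
Let $P_{\sigma,i}=\{b_{\sigma u,i}:u\in I\}$. Let $V_\sigma$ be the union of the stages whose word begins with $\sigma$, so that $V_\sigma=\emptyset$ if $|\sigma|=L$. Note that $B_{\sigma u}$ and $H_{\sigma u}$ are not part of $V_{\sigma u}$. The word ``port'' refers to the ports of $G_j$ itself, not to those inside the copies. We add the following edges.
\begin{enumerate}
\item $A\to V(G_j)$, and $b\to A$ for every port $b$.
\item $K_{\sigma,i}\to P_{\sigma,i}$.
\item $B_{\sigma u}\to H_{\sigma u}\to V_{\sigma u}$.
\item $b\to B_{\sigma u'}$ for every port $b\in V_{\sigma u}$ and every edge $(u,u')$ of $F$.
\end{enumerate}
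Our graph is $G=G_h$. It has $n=\Theta(t^h)$ vertices.

The ports $P_{\sigma,i}$ cut $K_{\sigma,i}$ off from the anchor. A cop on one of them records $i$ for as long as the robber can reach it. The cops could avoid the ports by keeping the anchor occupied, but they cannot do so for $h$ nested anchors. They could also occupy the hubs first, so that the robber cannot get behind a port, but by (F1) this takes $ar$ cops. On the other hand, (F2) lets cops who accept the records manage with two hubs per stage.

\begin{lemma}
\label{lem:factorup}
$G$ has DAG-width at most $k$.
\end{lemma}
\begin{proof}
We show by induction on $j$ that every copy $K$ of $G_j$ in $G$ is searchable. The boundary of $K$ consists of $r$ ports from each enclosing copy, so $|\partial K|\le hr<k$. This settles $j=0$. For $j\ge1$ we remove the anchor $A$ of $K$. We then apply the following claim to the empty word, with $N=\emptyset$ and $Y=A\cup\partial K$.

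\smallskip\noindent
\emph{Claim. Let $N\subseteq K\setminus(A\cup V_\sigma)$ be searchable and have no edge to $V_\sigma$. Let $Y\supseteq\partial(N\cup V_\sigma)$ be disjoint from $N\cup V_\sigma$, with $|Y|\le c+hr+3r|\sigma|$. Then $N\cup V_\sigma$ is searchable.}
\smallskip

We use downward induction on $|\sigma|$. There is nothing to prove for $|\sigma|=L$. Otherwise $|Y|\le k-3r$, so we may use three further sets of size $r$ in the boundary.

Let $U$ be $N\cup V_\sigma$ without the copies $K_{\sigma,1},\dots,K_{\sigma,t}$. No edge leads from $U$ to these copies, so we split into the sets $U\cup K_{\sigma,i}$. Fix $i$ and remove $P=P_{\sigma,i}$. The rest splits into $K_{\sigma,i}$, which is searchable by the induction on $j$, and $U\setminus P$.

For a dyadic interval $J$ with minimum $\rho$, let
\[
U_J=N\ \cup\ \bigcup_{u\in J}(B_{\sigma u}\setminus P)\ \cup\bigcup_{u\in J\setminus\{\rho\}}(H_{\sigma u}\cup V_{\sigma u}).
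\]
By (F2) we have $\partial U_J\subseteq Y\cup P\cup H_{\sigma\rho}$. We show by induction on $|J|$ that $U_J$ is searchable. If $J=\{\rho\}$, we remove the ports of $B_{\sigma\rho}\setminus P$ one by one. None of them enters the boundary, and $N$ is left.

Otherwise let $J'$ and $J''$ be the halves of $J$, with minima $\rho$ and $\rho'$. We remove $H_{\sigma\rho'}$, which leaves $N'\cup V_{\sigma\rho'}$ with $N'=U_{J'}\cup U_{J''}$. The boundaries of $U_{J'}$ and $U_{J''}$ lie in
\[
Y'=Y\cup P\cup H_{\sigma\rho}\cup H_{\sigma\rho'}.
\]
Hence both sets are closed in $N'$, so $N'$ is searchable, and $N'$ has no edge to $V_{\sigma\rho'}$. The claim applies to $\sigma\rho'$, $N'$ and $Y'$, so $U_J$ is searchable.

Finally, $U\setminus P=U_I\cup H_{\sigma0}\cup V_{\sigma0}$. We remove $H_{\sigma0}$ and apply the claim to $\sigma0$, $U_I$ and $Y\cup P\cup H_{\sigma0}$. \qed
\end{proof}

\subsection{Counting the Bags}

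\begin{lemma}
\label{lem:factorlow}
Every decomposition of $G$ of width at most $w$ has at least $(t/w-1)^L$ different bags.
\end{lemma}
\begin{proof}
Let $K$ be a copy of $G_j$. A \emph{$K$-play} is a play in which the robber moves only to vertices of $K$. Call a position a \emph{trap} for $K$ if its region contains $K$, and every region in every $K$-play from it has at least $(h-j)c$ boundary vertices outside $K$. Starting in the anchor of $G$ gives a trap for $G$. No trap has $j=0$, because $hc=w$. Fix a trap with $j\ge1$ as small as possible. From now on all positions are reached from this trap by $K$-plays, and anchor, stages and ports are those of $K$.

Consider a position with region $R$ at which the cops play $v$. We say that a word $\sigma$ is \emph{open} there, with \emph{record} $p_1,\dots,p_{|\sigma|}$, if
\begin{enumerate}
\item[(i)] $R-v$ is disjoint from $A$ and from the record,
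\item[(ii)] all but at most $w$ vertices of $V_\sigma$ lie in $R-v$, and
\item[(iii)] every port in $V_\sigma$ has an edge to every vertex of the record.
\end{enumerate}
Let the robber move within $A$ until the cops play the last vertex of $A$ in her region. That vertex has edges to all of $K$, so the empty word is open at this position.

Now let $\sigma$ be open, with $|\sigma|<L$. By (ii), at least $t-w$ indices $i$ satisfy $K_{\sigma,i}\cup P_{\sigma,i}\subseteq R-v$. Take any such $i$, and let the robber move to a root of $K_{\sigma,i}$. Consider the $K_{\sigma,i}$-plays from this position. Until the cops play a vertex of $P_{\sigma,i}$, every region contains $P_{\sigma,i}$ and so has $A$ in its boundary. These $c$ boundary vertices are in addition to the $(h-j)c$ outside $K$. If the cops never played a vertex of $P_{\sigma,i}$ in any of these plays, we would have a trap for $K_{\sigma,i}$, against the choice of $j$.

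So the robber can reach a position with region $R'\supseteq P_{\sigma,i}$ at which the cops play a port $b=b_{\sigma u',i}$. By (i) and (iii), the record lies in $\partial R'$. Hence one bag contains both the record and $b$.

By (F1), the hubs $H_{\sigma u}$ for which $(u,u')$ is an edge of $F$ have $ar=w$ vertices in total. All of these are out-neighbours of $P_{\sigma,i}$, so one of them lies in $R'$, say in $H_{\sigma u}$. Then $V_{\sigma u}\subseteq R'\cup\partial R'$. Every port in $V_{\sigma u}$ has an edge to $b$. Therefore $\sigma u$ is open at this position, with the record extended by $b$.

Repeating this step $L$ times gives at least $(t-w)^L$ different sequences $(i_1,\dots,i_L)$. For each of them, a single bag contains, for every $\ell\le L$, a port $b_{\tau,i_\ell}$ with $|\tau|=\ell$. One bag can serve at most $w^L$ sequences. \qed
\end{proof}

Since $L=hE$ and $n=\Theta(t^h)$, this bound is $\Omega(n^E)$. Moreover $a\le16C^2E$ and $k\le a2^a\le2^{2a}$. This proves our main result.

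\begin{theorem}
\label{thm:factor}
For all integers $C,E\ge1$ there are a $k\le2^{32C^2E}$ and arbitrarily large digraphs of DAG-width at most $k$ whose decompositions of width at most $Ck$ all have $\Omega(n^E)$ nodes. The hidden constant depends only on $C$ and $E$.
\end{theorem}

\begin{corollary}
Let $g(k)\in o(k\sqrt{\log k})$. There are no function $f$ and constant $e$ such that, for all $k$, every digraph of DAG-width at most $k$ has a decomposition of width at most $g(k)$ with at most $f(k)\cdot n^e$ nodes.
\end{corollary}
\begin{proof}
Fix $E>e$ and let $C$ grow. In our construction $k$ then tends to infinity, and $C\ge\sqrt{\log k/(32E)}$. So $Ck\ge g(k)$ for large $C$. \qed
\end{proof}

\section{Arbitrary Bounded Width}
\label{sec:any}

We now keep the DAG-width at five and let the allowed width $w\ge5$ be arbitrary. Let $t\ge2$.

\subsection{The Graph}

We define \emph{pieces} recursively. A piece $P$ has a \emph{height}, a vertex $x_P$ called its \emph{head}, and a set of \emph{leaves}. All edges that leave $P$ end in two given outside vertices, its \emph{outlets} $(o,e)$.

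A piece of height $0$ is a single vertex with edges to $o$ and $e$. This vertex is both its head and its only leaf. A piece $P$ of height $h\ge1$ consists of the following.
\begin{enumerate}
\item The head $x_P$.
\item $t$ \emph{side pieces} of height $h-1$, each with outlets $(e,x_P)$.
\item For every leaf $p$ of a side piece, a \emph{main piece} of height $h-1$ with outlets $(o,p)$. The leaves of $P$ are the leaves of its main pieces.
\item Sets $S_P$ and $Z_P$ with $x_P\to S_P\to Z_P$, and with edges from $Z_P$ to the heads of all pieces strictly inside $P$. We take $|Z_P|=w$ and fix $|S_P|$ below.
\end{enumerate}
The side and main pieces are the \emph{children} of $P$. The graph $G$ is a piece of height $w$, with its own outlets and the edges to them omitted. If a piece of height $h$ has $\nu_h$ leaves, then $\nu_h=t\nu_{h-1}^2$. So $G$ has $\nu=t^{2^w-1}$ leaves.

Each leaf $\ell$ of $G$ \emph{traces} certain pieces, and gives each of them one of its leaves as \emph{target}. The piece $G$ is traced with target $\ell$. Suppose that $P$ is traced, and that its target lies in the main piece $Q$ attached to the leaf $p$ of the side piece $Q'$. Then $Q$ is traced with the same target, and $Q'$ is traced with target $p$. Thus $\ell$ traces $2^w-1$ pieces of positive height and $2^w$ pieces of height $0$.

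Let $\lambda(P)$ be the number of leaves of $G$ that trace $P$. Choose $\ell$ uniformly at random. By induction from the top, given that $P$ is traced, its target is uniform among its leaves. Hence
\begin{equation}
\label{eq:lambda}
1\le\lambda(Q)\le\lambda(P)/t\qquad\text{for every child $Q$ of $P$.}
\end{equation}
We set $|S_P|=2w\lambda(P)$. A piece of positive height then has at most $(3w+1)\lambda(P)$ vertices outside its children. Summing over all pieces gives $n\le4w2^w\nu$. The number of edges is $O(w^2n)$.

\begin{lemma}
\label{lem:anyup}
$G$ has DAG-width at most $5$.
\end{lemma}
\begin{proof}
We show by induction on the height that $P\setminus W$ is $5$-searchable whenever $W$ is empty or consists of one leaf of $P$. Height $0$ is clear. Otherwise remove $x_P$, then $S_P$, then $Z_P$. The boundary stays within $\{o,e,x_P\}\cup W$. Split the rest into the sets $(Q\setminus W)\cup Q'$, where $Q$ is a main piece attached to a leaf $p$ of the side piece $Q'$. Remove $p$. What is left splits into $Q\setminus W$ and $Q'-p$, and induction applies to both. \qed
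\end{proof}

\subsection{Counting the Bags}

\begin{lemma}
\label{lem:anylow}
Every decomposition of $G$ of width at most $w$ has at least $4t\nu/w$ different bags.
\end{lemma}
\begin{proof}
Fix a leaf $\ell$ of $G$, and let $\Lambda$ consist of the vertices that form the traced pieces of height $0$. We claim the following for every traced piece $P$: the set $\Lambda\cap P$ is a region rooted at the target of $P$, and it has edges to both outlets of $P$ (unless these were omitted). This is clear at height $0$. In the inductive step, $\Lambda\cap Q$ has edges to $o$ and $p$. The vertex $p$ is a root of $\Lambda\cap Q'$, which has edges to $e$ and $x_P$. This proves the claim. It also shows that the head of every traced piece of positive height has an in-neighbour in $\Lambda$.

The robber waits at $\ell$ until the cops first play a vertex $v\in\Lambda$. At that time her region contains $\Lambda$. The vertex $v$ lies in $w$ traced pieces of positive height, and their heads cannot all be in the boundary. So she can move to the head $x_P$ of one of them. Let $Q$ be the child of $P$ that contains $v$.

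She waits at $x_P$. When it is played, at least $|S_P|-w\ge w\lambda(P)$ vertices $s\in S_P$ are in her region. She can move to any such $s$ and wait. When $s$ is played, her region meets $Z_P$ and therefore has $v$ in its boundary. So $s$ and $v$ lie in a common bag. By~\eqref{eq:lambda}, this gives at least $wt\lambda(Q)$ pairs $(s,v)$ with $s\in S_P$ and $v\in Q$.

Let $\mathcal Q$ be the set of pieces $Q$ that arise in this way as $\ell$ varies. Every leaf of $G$ traces a member of $\mathcal Q$, so $\sum_{Q\in\mathcal Q}\lambda(Q)\ge\nu$. Different members give different pairs, because $s$ determines $P$ and then $v$ determines $Q$. Hence there are at least $wt\nu$ pairs. No vertex occurs both as an $s$ and as a $v$, so one bag contains at most $w^2/4$ of them. \qed
\end{proof}

By the bound on $n$, the number of bags is at least $tn/(w^22^w)$. Also $t^{2^w}\ge\nu\ge n/(4w2^w)\ge n/2^{2^w}$, so $t\ge n^{2^{-w}}/2$. We obtain:

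\begin{theorem}
\label{thm:any}
For every $w\ge5$ there are arbitrarily large digraphs of DAG-width at most $5$, with $O(w^2n)$ edges, whose decompositions of width at most $w$ all have at least $n^{1+2^{-w}}/(w^22^{w+1})$ nodes.
\end{theorem}

For $t=2^{2^w}$ we have $\log n\le4^w$, and $t/(w^22^w)$ tends to infinity with $w$. So even width $\frac12\log\log n$ does not guarantee linear size for digraphs of DAG-width at most five.

\section{Conclusion}
\label{sec:conclusion}

The linear size of the decompositions in~\cite{BFK} depends on the structure of the programs considered there, and is not a consequence of their DAG-width. At optimal width it is lost as soon as labelled jumps are allowed. On general digraphs no bounded width restores linear size, and no constant factor in the width restores a polynomial size with an exponent independent of $k$. These bounds apply to every algorithm that writes down or reads a whole DAG decomposition, including that of~\cite{FS}. They are not lower bounds for parity games themselves.

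Our results leave some gaps. At optimal width we have placed the exponent of the number of nodes between $k-1$ and $k$, without determining it. Theorem~\ref{thm:factor} says nothing about widths beyond the order $k\sqrt{\log k}$. Finally, we prove Theorems~\ref{thm:factor} and~\ref{thm:any} only for general digraphs. Do reducible control-flow graphs have decompositions of near-linear size whose width is within a constant factor of optimal?

\begin{thebibliography}{9}

\bibitem{AKR}
Amiri, S.A., Kreutzer, S., Rabinovich, R.: DAG-width is PSPACE-complete. Theoret. Comput. Sci. 655 (2016). arXiv:1411.2438

\bibitem{BDHKO}
Berwanger, D., Dawar, A., Hunter, P., Kreutzer, S., Obdr\v{z}\'{a}lek, J.: The DAG-width of directed graphs. J. Combin. Theory Ser. B 102(4), 900--923 (2012)

\bibitem{BFK}
Biedl, T., Fischmeister, S., Kumar, N.: DAG-width of control flow graphs with applications to model checking. arXiv:1503.00793 (2015)

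\bibitem{FS}
Fearnley, J., Schewe, S.: Time and parallelizability results for parity games with bounded tree and DAG width. Log. Methods Comput. Sci. 9(2) (2013)

\bibitem{HU}
Hecht, M.S., Ullman, J.D.: Characterizations of reducible flow graphs. J. ACM 21(3), 367--375 (1974)

\bibitem{LP}
Lee, M., Park, H.: Digraphs of bounded DAG-width and arbitrarily large Kelly-width. arXiv:2612.21226 (2026)

\bibitem{PKT}
Peterson, W.W., Kasami, T., Tokura, N.: On the capabilities of while, repeat, and exit statements. Commun. ACM 16(8), 503--512 (1973)

\bibitem{Ramsey}
Ramsey, N.: Beyond Relooper: recursive translation of unstructured control flow to structured control flow. Proc. ACM Program. Lang. 6(ICFP) (2022)

\end{thebibliography}
\end{document}
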